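\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The Critical Shape and the Largest Degree for\\ Laguerre Bounds on Information Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harremo\"es and Vignat conjectured that the information divergence from any Gamma distribution is at least half the square of the second normalized Laguerre moment, provided that this moment is negative. We show that this is true exactly when the shape parameter is at least a critical value, which lies between $1/16$ and $1/14$. For the same shapes the corresponding term for a negative first Laguerre moment can be added to the bound. The analogous bound of degree 3 holds for shapes near 1, and that of degree 4 for shapes at least 53. In every degree above 4 it fails for all shapes.
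\end{abstract}

\section{Introduction and notations}

In 2005, P.~Harremo\"es \cite{H05} bounded the divergence from a Gaussian distribution from below in terms of a negative excess kurtosis, in order to study the rate of convergence in the Central Limit Theorem. In 2011, Harremo\"es and C.~Vignat \cite{HV} considered the Gamma distribution $\Gamma_a$ with shape $a>0$ and scale 1, its orthonormal polynomials $\ell_k$, and the inequality
\begin{equation}\label{eq:Ik}
D(X\Vert\Gamma_a)\ge \tfrac12\, m_k(X)^2\quad\text{for all }X\ge0,
\qquad\text{where } m_k(X)=\max\{0,-\E[\ell_k(X)]\}.
\end{equation}
It always holds for $k=1$. For $k=2$ they proved it when $a\ge 15/2$ and, by numerical integration, for the remaining shapes with $2a$ an integer. They conjectured it for $k=2$ and all $a>0$. They also showed that the bound is valid in every degree when $m_k(X)$ is small enough, and they found a numerical counterexample for $k=3$, $a=1/2$. Bounds of degree 2 are known for Poisson distributions \cite{HJK} and, under restrictions, for binomial distributions \cite{HM}. The local bound was extended to unnormalized measures in \cite{H22}. We know of no later work on the conjecture itself.

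Here we settle the conjecture. Theorem~\ref{thm:main} gives a number $a_*\in(1/16,1/14)$ such that \eqref{eq:Ik} with $k=2$ is false for $a<a_*$, while for $a\ge a_*$ we have the stronger bound
\begin{equation}\label{eq:two}
D(X\Vert\Gamma_a)\ge \tfrac12\, m_1(X)^2+\tfrac12\, m_2(X)^2\quad\text{for all }X\ge0 .
\end{equation}
We then show that \eqref{eq:Ik} holds for some shape if and only if $k\le4$ (Theorem~\ref{thm:degrees}). For $k=3,4$ we find shapes of both kinds, but we do not determine the exact set of shapes for which the bound holds. No numerical integration is used: the decimals below come from evaluating elementary functions and roots of cubic polynomials.

Throughout, $G$ has distribution $\Gamma_a$, with density $w(x)=x^{a-1}e^{-x}/\Gamma(a)$, and
\[
\alpha=a-1,\qquad b=a+1,\qquad (a)_k=a(a+1)\cdots(a+k-1).
\]
We write $y_\pm=\max\{0,\pm y\}$. The standard Gaussian distribution and its distribution function are both denoted by $\Phi$, and $H_k$ are its \emph{monic} orthogonal (Hermite) polynomials.

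\section{Moment calculations}

We use standard properties of the Laguerre polynomials $L_k^\alpha$ from \cite[Ch.~5]{Sz}. The monic and the orthonormal versions are
\begin{equation}\label{eq:Pk}
P_k(x)=(-1)^kk!\,L_k^\alpha(x)=\sum_{j=0}^k\binom kj(-1)^{k-j}\frac{(a)_k}{(a)_j}x^j,
\qquad \ell_k=\frac{P_k}{\sqrt{k!\,(a)_k}} .
\end{equation}
Thus $\ell_k$ is the polynomial $\tilde L_k^\alpha$ of \cite{HV}. It is bounded below on $[0,\infty)$, so $m_k(X)$ is always defined. For $k\ge1$ let $c_k(a)$ be the largest $c$ such that $D(X\Vert\Gamma_a)\ge\frac c2m_k(X)^2$ for all $X\ge0$, and put $M_k(t)=\E[e^{-t\ell_k(G)}]$. We begin with a standard duality, of the kind used by Bobkov and G\"otze \cite{BG}.

\begin{lem}\label{lem:dual}
For $c>0$ we have $c_k(a)\ge c$ if and only if $M_k(t)\le e^{t^2/(2c)}$ for all $t\ge0$. In particular $c_k(a)\le1$, so the factor $1/2$ in \eqref{eq:Ik} can never be increased.
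\end{lem}

\begin{IEEEproof}
If a polynomial $f$ is bounded below on $[0,\infty)$, the Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
D(X\Vert\Gamma_a)\ge-\E[f(X)]-\ln\E[e^{-f(G)}],
\end{equation}
with equality when the density of $X$ is proportional to $e^{-f}w$. The choice $f=c\,m_k(X)\ell_k$ proves sufficiency. Conversely, the equality case for $f=t\ell_k$ gives $\ln M_k(t)\le tm_k-\frac c2m_k^2\le t^2/(2c)$. The last claim follows from $M_k(t)=1+t^2/2+o(t^2)$ as $t\downarrow0$.
\end{IEEEproof}

In degree 2 we have $P_2(x)=(x-b)^2-b$ and $\ell_2=P_2/\sqrt{2ab}$. For $s\ge0$ define
\[
Z(s)=\E[e^{-sP_2(G)}],\qquad K(a,s)=\ln Z(s)-abs^2 .
\]
By Lemma~\ref{lem:dual}, \eqref{eq:Ik} holds for $k=2$ if and only if $K(a,\cdot)\le0$. Let $\E_s$ denote the mean under the density $e^{-sP_2}w/Z(s)$, and let $\mu_j=\E_s[X^j]$. The next lemma rests on a differential equation for $Z'/Z$. Marchal and Arbel \cite{MA} used a differential equation for a similar purpose in the case of Beta distributions.

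\begin{lem}\label{lem:crit}
Assume that $s>0$ and $\partial_sK(a,s)=0$. Then $s<1/(2a)$, $2as<\mu_1<b$, and $\partial_s^2K(a,s)=ab\,q(2bs)$, where
\[
q(\sigma)=(1-a)\sigma-\frac ab\sigma^2-(a+2)-\frac2{1+\sigma}.
\]
\end{lem}

\begin{IEEEproof}
For every $s>0$, integration by parts gives
\[
(a+j)\mu_j-\mu_{j+1}=2s(\mu_{j+2}-b\mu_{j+1}),\qquad j\ge0 .
\]
Put $d=\mu_1-a$ and $u=Z'/Z=-\E_s[P_2]$. The cases $j=0,1$ read $\mu_2-b\mu_1=-d/(2s)$ and $\mu_3-b\mu_2=d/(4s^2)$. It follows that
\[
u=\Big(b+\frac1{2s}\Big)d,\qquad \E_s[XP_2]=\frac u{2s}-b\mu_1 .
\]
Since $d'=-\E_s[XP_2]+\mu_1\E_s[P_2]$, we obtain
\[
d'=(b-u)\mu_1-\frac u{2s},\qquad u'=-\frac d{2s^2}+\Big(b+\frac1{2s}\Big)d' .
\]
Let $\sigma=2bs$. At a critical point $u=a\sigma$, so $d=2as\sigma/(1+\sigma)$ and $d'=(b-a\sigma)d-a^2\sigma$. Therefore
\[
u'=-\frac{2ab}{1+\sigma}+(b-a\sigma)a\sigma-a^2b(1+\sigma),
\]
and $\partial_s^2K=u'-2ab=ab\,q(\sigma)$.

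From $P_2\ge-b$ we get $2abs=u<b$. From $d>0$ we get $\mu_1^2\le\mu_2<b\mu_1$. Finally $\mu_1-2as=a\big(1-2s/(1+2bs)\big)>0$.
\end{IEEEproof}

In degrees 4, 5 and 6 we shall compare with Hermite polynomials. For given $k$ put
\begin{equation}\label{eq:scale}
n=a+k-1,\qquad \varepsilon=n^{-1/2},\qquad \eta=\frac{n^k}{(a)_k},\qquad
\ell_k(n+\sqrt n\,z)=\sqrt{\eta/k!}\;p_k(z),
\end{equation}
where the last equation defines $p_k$. Note that $\eta=\prod_{j<k}(1-j/n)^{-1}$ is at least 1 and decreases in $n$. The generating function $\sum_jL_j^{n-j}(x)t^j=(1+t)^ne^{-xt}$ shows that $p_k(z)/k!$ is the coefficient of $t^k$ in $\exp\big(zt-\sum_{j\ge2}\varepsilon^{j-2}t^j/j\big)$. Hence
\begin{equation}\label{eq:pk}
\begin{aligned}
p_4&=H_4-8\varepsilon z-6\varepsilon^2,\\
p_5&=H_5-20\varepsilon(z^2-1)-30\varepsilon^2z-24\varepsilon^3,\\
p_6&=H_6-40\varepsilon(z^3-3z)-\varepsilon^2(90z^2-130)-144\varepsilon^3z-120\varepsilon^4 .
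\end{aligned}
\end{equation}

\section{The bound of degree 2}

By a \emph{maximizer} we mean a point $s>0$ at which $K(a,\cdot)$ attains its maximum over $[0,\infty)$. We have $K(a,0)=0$ and $K(a,s)\le bs-abs^2$. So a maximizer exists if and only if $K(a,s)\ge0$ for some $s>0$, and the conjectured bound holds whenever there is no maximizer.

\subsection{Shape parameters at least $1/14$}

\begin{lem}\label{lem:loc}
If $s$ is a maximizer, then $a<1/9$ and $s>2$. If in addition $a\le1/14$, then $s>1/(3a)$.
\end{lem}

\begin{IEEEproof}
The variable $P_2(G)$ has mean 0, variance $2ab$ and third moment $8ab(a+4)>0$. Hence $K(a,\cdot)$ is negative just to the right of 0. As $K(a,s)\ge0$, there is a local minimum at some $s'\in(0,s)$. With $\sigma=2bs$, Lemma~\ref{lem:crit} gives $q(2bs')\ge0\ge q(\sigma)$. The function $q$ is strictly concave, so $q'(\sigma)<0$ and $q\le0$ on $[\sigma,\infty)$.

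Since $q$ is nonnegative somewhere, we must have $a<1$ and $(1-a)^2b>4a(a+2)$. The left side is less than $1-a$ and the right side exceeds $8a$, so $a<1/9$. Next, $q'(\sigma)<0$ implies $2a\sigma/b>1-a$, that is, $s>(1-a)/(4a)>2$.

If $a\le1/14$, then $\sigma_0=2b/(3a)\ge10$ and
\[
q(\sigma_0)=\Big(\frac13-a\Big)\sigma_0-(a+2)-\frac2{1+\sigma_0}\ge\frac{110}{42}-\frac{29}{14}-\frac2{11}>0 .
\]
Thus $\sigma>\sigma_0$.
\end{IEEEproof}

This already proves the conjecture for $a\ge1/9$. A Gaussian integral takes us close to the critical shape.

\begin{lem}\label{lem:upper}
There is no maximizer when $a\ge1/14$.
\end{lem}

\begin{IEEEproof}
Suppose that $s$ is a maximizer, so that $1/14\le a<1/9$ and $s>2$. We use $x^a\le e^{a(x-1)}$ and extend the integral to the real line:
\[
\mu_1Z(s)=\frac{e^{bs}}{\Gamma(a)}\int_0^\infty x^ae^{-x-s(x-b)^2}dx
\le\frac{e^{bs}}{\Gamma(a)}\sqrt{\frac\pi s}\,\exp\Big(-1-a+a^2+\frac{(1-a)^2}{4s}\Big).
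\]
Here $\mu_1>2as$ by Lemma~\ref{lem:crit}. By convexity, $\ln\Gamma(1+a)\ge-\gamma a\ge-a+a^2$, where $\gamma$ is Euler's constant. Hence
\[
K(a,s)<bs-abs^2-\frac32\ln s+\frac1{4s}+\ln\frac{\sqrt\pi}2-1 .
\]
For $s>2$ the right side decreases in $a$, so
\[
K(a,s)<W(s):=\frac{15}{14}s-\frac{15}{196}s^2-\frac32\ln s+\frac1{4s}-1.12 .
\]
The function $W''(s)=-\frac{15}{98}+\frac3{2s^2}+\frac1{2s^3}$ is decreasing and vanishes at a point $s_1\in(2,5)$. We have $W(5)<-0.04$ and $-0.004<W'(5)<0$, so the tangent at 5 shows that $W<0$ on $[s_1,\infty)$. On $[2,s_1]$ the function $W$ is convex, and $W(2)<-0.19$, so it is negative there too. This contradicts $K(a,s)\ge0$.
\end{IEEEproof}

\subsection{The critical shape parameter}

\begin{lem}\label{lem:lower}
We have $K(1/16,7)>0$.
\end{lem}

\begin{IEEEproof}
For $a<1$ we have $x^{a-1}\ge e^{(a-1)(x-1)}$ and $1/\Gamma(a)\ge a$. Completing the square gives
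\[
K(a,s)\ge bs(1-as)+\ln a+\frac12\ln\frac\pi s-(1+2a-a^2)+\frac{(2-a)^2}{4s}
+\ln\Phi\Big(\sqrt{2s}\,\Big(b-\frac{2-a}{2s}\Big)\Big).
\]
At $a=1/16$, $s=7$ the argument of $\Phi$ exceeds 3, and $\ln\Phi(3)>-0.002$. The right side is therefore at least
\[
4.183-2.773-0.401-1.122+0.134-0.002>0 .
\]
\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{thm:main}
There is a number $a_*\in(1/16,1/14)$ such that the following are equivalent for $a>0$:
\begin{enumerate}
\item $a\ge a_*$;
\item $D(X\Vert\Gamma_a)\ge\frac12m_2(X)^2$ for all $X\ge0$;
\item $D(X\Vert\Gamma_a)\ge\frac12m_1(X)^2+\frac12m_2(X)^2$ for all $X\ge0$.
\end{enumerate}
The number $a_*$ is the only zero in $(0,1/14]$ of the function $\kappa(a)=\max_{1/3\le r\le1/2}K(a,r/a)$.
\end{thm}

\begin{IEEEproof}
We first compare 1) and 2). By Lemma~\ref{lem:upper} we may assume that $a\le1/14$. By Lemmas~\ref{lem:crit} and \ref{lem:loc}, every maximizer then lies in the open interval $(\frac1{3a},\frac1{2a})$. So 2) holds if and only if $\kappa(a)\le0$. The function $\kappa$ is continuous, and $\kappa(1/16)>0>\kappa(1/14)$ by Lemmas~\ref{lem:lower} and \ref{lem:upper}.

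Suppose that $\kappa(a)\ge0$. Then there is a maximizer $s$, and $K(a,s)=\kappa(a)$. Differentiation under the integral sign gives
\[
\partial_aK(a,s)=\E_s[\ln X]-\frac{\Gamma'(a)}{\Gamma(a)}+s(2\mu_1-2a-1)-(2a+1)s^2 .
\]
Since $\mu_1<b$, we have $\E_s[\ln X]<\ln b$ and $2\mu_1-2a-1<1$. Moreover $-\Gamma'(a)/\Gamma(a)<1/a+\gamma$ and $\ln b+\gamma<1$. Using $s>1/(3a)\ge14/3$ we get
\[
\partial_aK(a,s)<1+\frac1a+s-s^2<1+4s-s^2<0 .
\]
Hence $\kappa(a')\ge K(a',s)>\kappa(a)$ for all $a'<a$ close enough to $a$.

Now let $a_0<a_1\le1/14$ and $\kappa(a_1)\ge0$. The maximum of $\kappa$ on $[a_0,a_1]$ is nonnegative, so by the last paragraph it is attained only at $a_0$. Thus $\kappa(a_0)>0$. It follows that $\kappa$ has exactly one zero $a_*$, that $a_*\in(1/16,1/14)$, and that $\kappa$ is positive before $a_*$ and negative after it. So 1) and 2) are equivalent.

Clearly 3) implies 2). Assume 2), and for $\theta,s\ge0$ put
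\[
F(\theta,s)=\ln\E\big[e^{-\theta(G-a)-sP_2(G)}\big]-\frac a2\theta^2-abs^2 .
\]
The first term is at most $a\theta+bs$, so $F$ attains its maximum. On the boundary of the quadrant, $F(0,s)=K(a,s)\le0$ and $F(\theta,0)=a(\theta-\ln(1+\theta)-\theta^2/2)\le0$.

Suppose that $F$ has an interior critical point, and let $\mu_1,\mu_2$ now denote the moments of the density proportional to $e^{-\theta x-sP_2}w$. The equations for a critical point are $\mu_1=a(1-\theta)$ and $-\mu_2+2b\mu_1-ab=2abs$. They give $b\mu_1-\mu_2=2abs+ab\theta>0$. Integration by parts then yields
\[
a(1-\theta^2)=(1+\theta)\mu_1=a+2s(b\mu_1-\mu_2)>a,
\]
which is impossible. Therefore $F\le0$, which means that
\[
\ln\E\big[e^{-t_1\ell_1(G)-t_2\ell_2(G)}\big]\le\tfrac12(t_1^2+t_2^2),\qquad t_1,t_2\ge0 .
\]
Statement 3) follows from \eqref{eq:gibbs} with $f=m_1(X)\ell_1+m_2(X)\ell_2$.
\end{IEEEproof}

\begin{example}
Let $a\ge a_*$. If $X\ge0$ has mean $a$ and $\Var(X)\le a$, then
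\[
D(X\Vert\Gamma_a)\ge\frac{(\Var(X)-a)^2}{4a(a+1)} .
\]
\end{example}

The map $x\mapsto x^2/2$ sends $\Phi$ to $\Gamma_{1/2}$ and does not increase divergence. So \eqref{eq:two} has the following Gaussian form.

\begin{cor}
Every real random variable $X$ with finite fourth moment satisfies
\[
D(X\Vert\Phi)\ge\frac14\big(\E[X^2]-1\big)_-^2+\frac1{48}\big(\E[X^4-6X^2+3]\big)_-^2 .
\]
\end{cor}

\subsection{Small values of the shape parameter}

Below $a_*$ the bound survives with a smaller constant. Two classical inequalities give a constant that is asymptotically optimal.

\begin{prop}
Let $a<1$ and $\beta=b/(2a)$. Then $c_2(a)\ge 2\beta\ln\beta/(\beta^2-1)$. Moreover $c_2(a)\sim4a\ln(1/a)$ as $a\to0$.
\end{prop}

\begin{IEEEproof}
The variable $-\ell_2(G)$ has mean 0, variance 1 and upper bound $\sqrt\beta$. Among such variables, the moment generating function at $t\ge0$ is largest for the two-point distribution with mass $p=1/(1+\beta)$ at $\sqrt\beta$; this is Bennett's lemma \cite[Lemma~2]{Ho}. The Kearns--Saul inequality \cite{KS,BK} states that the cumulant generating function of a centered Bernoulli($p$) variable is at most $(1-2p)t^2/\big(4\ln\frac{1-p}p\big)$. After scaling by $(1+\beta)/\sqrt\beta$ we get $\ln M_2(t)\le(\beta^2-1)t^2/(4\beta\ln\beta)$. Lemma~\ref{lem:dual} gives the lower bound, which is asymptotic to $4a\ln(1/a)$.

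For the matching upper bound let $X$ be uniform on $[1-\delta,1+\delta]$, with $0<\delta<1$. As $a\to0$ we have $D(X\Vert\Gamma_a)=\ln(1/a)+O(1)$ and $m_2(X)^2\sim(1-\delta^2/3)^2/(2a)$. Now let $\delta\to0$.
\end{IEEEproof}

\section{The bounds of degree 3 and 4}

\subsection{Shapes near the exponential distribution}

\begin{thm}\label{thm:three}
For $k=3$, inequality \eqref{eq:Ik} holds for all $a$ in an open interval containing $1$.
\end{thm}

\begin{IEEEproof}
Let $Y=\ell_3(G)$ and $S(v)=\E[(Y_--v)_+]$ for $v\ge0$. Let $V$ take the values $1$, $2$, $11/4$ with probabilities $0.21$, $0.021$, $0.013$, and the value 0 otherwise.

For $a=1$ we have $\ell_3(x)=(x^3-9x^2+18x-6)/6$. Its minimum on $[0,\infty)$ is $-1-\sqrt3>-11/4$. The function $\big(v+x(x^2-6x+6)/6\big)e^{-x}$ is a primitive of $-(\ell_3+v)e^{-x}$, which gives the following table. The middle two columns are rounded.
\begin{center}
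\begin{tabular}{|c|c|c|c|}
\hline
$v$ & $\{x>0:\ell_3(x)<-v\}$ & $S(v)$ & $\E[(V-v)_+]$\\
\hline\hline
0 & $(0,\,0.4158)\cup(2.2943,\,6.2899)$ & 0.2799 & 0.28775\\
1 & $(3,\,6)$ & 0.0422 & 0.04375\\
2 & $(3.7057,\,5.5842)$ & 0.0092 & 0.00975\\
\hline
\end{tabular}
\end{center}
By continuity, the strict inequalities $\min\ell_3>-11/4$ and $S(v)<\E[(V-v)_+]$, $v=0,1,2$, persist for $a$ near 1. Fix such an $a$.

The function $S$ is convex and vanishes from $11/4$ on, while $\E[(V-v)_+]$ is linear between the points $0,1,2,11/4$. So $S(v)\le\E[(V-v)_+]$ for all $v\ge0$. Consequently $\E[Y_-^j]\le e_j:=\E[V^j]$ for all integers $j\ge1$. In particular
\[
\E[Y_+]=\E[Y_-]<0.3,\qquad \E[Y_+^2]\ge1-e_2>0.6,\qquad c:=\frac{\E[Y_+^2]}{\E[Y_+]}>2 .
\]

Put $R(u)=e^u-1-u-u^2/2$ and let $t\ge0$. We apply Jensen's inequality to the concave function $y\mapsto(e^{-ty}-1)/y$ under the probability measure with density $Y_+/\E[Y_+]$. This gives
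\[
\E[R(-tY_+)]\le\E[Y_+^2]\,\frac{R(-tc)}{c^2}\le0.15\,R(-2t),
\]
because $R(-tc)/c^2=t^2\int_0^1(1-r)(e^{-rtc}-1)\,dr$ is nonpositive and decreases in $c$. Also $\E[R(tY_-)]\le\E[R(tV)]$. Hence
\[
M_3(t)\le1+\frac{t^2}2+\sum_{j\ge3}d_j\frac{t^j}{j!},\qquad d_j=e_j+0.15(-2)^j .
\]
We compare this series with $e^{t^2/2}=\sum_{j\text{ even}}(j-1)!!\,t^j/j!$.

For odd $j\ge9$ we use $d_j\le e_j$ and, with $u=tV$, the arithmetic-geometric mean inequality
\[
\frac{u^j}{j!}\le\frac13\,\frac{u^{j-1}}{(j-1)!}+\frac56\,\frac{u^{j+1}}{(j+1)!}.
\]
After this replacement the coefficient of $t^8/8!$ is $\frac43e_8+38.4<103<7!!$. For even $j\ge10$ the coefficient of $t^j/j!$ is $\frac{13}6e_j+0.15\cdot2^j$. It is less than $898<9!!$ for $j=10$, and it grows by a factor of at most $(11/4)^2<11$ when $j$ increases by 2. So the terms of degree at least 8 are dominated by those of $e^{t^2/2}$.

Finally $d_3<-0.55$, $d_4<3.69$, $d_5<-1.87$, $d_6<16.8$ and $d_7<-0.83$. Therefore
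\[
e^{t^2/2}-M_3(t)\ge t^3(0.09-0.029\,t+0.003\,t^2)+t^5(0.012-0.0025\,t+0.00016\,t^2).
\]
Both quadratic factors have negative discriminant, and Lemma~\ref{lem:dual} completes the proof.
\end{IEEEproof}

\begin{example}
If $X\ge0$ has mean 1, variance 1 and skewness $\gamma_1\le2$, then its divergence from the standard exponential distribution is at least $(2-\gamma_1)^2/72$.
\end{example}

\subsection{Large shape parameters}

As in \cite{HV,HJK}, we estimate the second derivative of the partition function. To do so we reflect each negative arch of $\ell_4$ in a zero, which is a classical use of Sturm's comparison method (see Makai \cite{Ma}).

\begin{thm}\label{thm:four}
For $k=4$, inequality \eqref{eq:Ik} holds for all $a\ge53$.
\end{thm}

\begin{IEEEproof}
In the notation \eqref{eq:scale} we have $n\ge56$. Put $v=z^2-3$, so that $H_4=v^2-6$ and $z\le\sqrt3+v/(2\sqrt3)$. Then
\[
p_4\ge v^2-\frac{4\varepsilon}{\sqrt3}v-6-8\sqrt3\,\varepsilon-6\varepsilon^2\ge-6-8\sqrt3\,\varepsilon-\frac{22}3\varepsilon^2>-8 .
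\]
Since $\eta\le56^3/(55\cdot54\cdot53)<9/8$, it follows that $\ell_4\ge-\sqrt3$.

Let $r_1^2<\dots<r_4^2$ be the zeros of $\ell_4$, with $r_i>0$. We have $p_4(\pm\sqrt3)<0$, while $p_4\ge3-156\varepsilon^2>0$ on $[-5\varepsilon,0]\subset(-\sqrt3,\sqrt3)$. Hence
\begin{equation}\label{eq:middle}
[\alpha-1,\alpha+4]=[n-5,n]\subset(r_2^2,r_3^2).
\end{equation}
Let $\omega(r)=2r^{2\alpha+1}e^{-r^2}/\Gamma(a)$ be the density of $\sqrt G$, and put $y(r)=\ell_4(r^2)$ and $\psi=y\sqrt\omega$. Then $\int_0^\infty\psi^2\,dr=1$, and by \cite[(5.1.2)]{Sz}
\[
\psi''+Q\psi=0,\qquad Q(r)=2\alpha+18-r^2-\frac{\alpha^2-1/4}{r^2}.
\]
The functions $Q$ and $\omega$ are unimodal, with maxima at $r^2=\sqrt{\alpha^2-1/4}$ and $r^2=\alpha+1/2$. By \eqref{eq:middle}, both increase on $(0,r_2]$ and decrease on $[r_3,\infty)$.

For $0<u<r_4-r_3$ let $f(u)=\psi(r_4+u)$ and $g(u)=-\psi(r_4-u)$. These functions are positive, and
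\[
(f'g-fg')'=\big(Q(r_4-u)-Q(r_4+u)\big)fg\ge0 .
\]
As $u\downarrow0$ we have $f'g-fg'\to0$ and $f/g\to1$. Hence $f\ge g$. Since $\omega$ decreases, also $y(r_4+u)\ge h:=-y(r_4-u)$. For $t\ge0$, the points $r_4\pm u$ therefore contribute to
\[
M_4''(t)-1=\int_0^\infty\psi^2\,(e^{-ty}-1)\,dr
\]
at most
\[
g^2(e^{th}+e^{-th}-2)\le(f^2+g^2)\big(\cosh(\sqrt3\,t)-1\big).
\]
The same argument applies to $f(u)=\psi(r_1-u)$ and $g(u)=-\psi(r_1+u)$ for $0<u<\min\{r_1,r_2-r_1\}$. Here $f\ge g$ and $\psi(0)=0$ force $r_2-r_1\le r_1$, so all of $(r_1,r_2)$ is covered. At the points that have not been paired, $y\ge0$ and the integrand is nonpositive. We conclude that
\[
M_4''(t)\le\cosh(\sqrt3\,t)\le\sum_{j\ge0}(2j+1)!!\,\frac{t^{2j}}{(2j)!}=\frac{d^2}{dt^2}e^{t^2/2}.
\]
Two integrations give $M_4(t)\le e^{t^2/2}$.
\end{IEEEproof}

\section{Counterexamples}

\subsection{Degrees up to 6}

\begin{prop}\label{prop:small}
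Inequality \eqref{eq:Ik} fails for $k=3$ when $a\ge21/5$, for $k=4$ when $a\le5$, and for $k=5$ and $k=6$ for all $a>0$.
\end{prop}

\begin{IEEEproof}
First let $k$ be odd and $X=\theta G$ with $0<\theta<1$. By \eqref{eq:Pk}, $\E[P_k(X)]=(a)_k(\theta-1)^k$. Thus
\[
\frac{m_k(X)^2}a=\frac{(a+1)_{k-1}}{k!}(1-\theta)^{2k},\qquad \frac{2D(X\Vert\Gamma_a)}a=2(\theta-1-\ln\theta).
\]
For $k=3$, $a\ge21/5$ and $\theta=0.1$, the first quantity exceeds $2.85$ and the second is below $2.81$. For $k=5$, $a\ge3$ and $\theta=0.04$, the first exceeds $4.65$ and the second is below $4.52$.

In the other cases we use \eqref{eq:scale} and \eqref{eq:pk}, and take $X=n+\sqrt n\,U$ with $U$ uniform on an interval $J\subset(0,\infty)$. The density of $(G-n)/\sqrt n$ is
\[
\frac{n^{n+1/2}e^{-n}}{\eta\,\Gamma(n+1)}\,(1+\varepsilon z)^{n-k}e^{-\sqrt n\,z}.
\]
Stirling's bound and the inequalities $x-x^2/2\le\ln(1+x)\le x$, $x\ge0$, give
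\begin{equation}\label{eq:cost}
D(X\Vert\Gamma_a)\le\ln\frac{\sqrt{2\pi}}{|J|}+\frac1{12n}+\ln\eta+\E\Big[\frac{U^2}2+k\varepsilon U\Big].
\end{equation}
For $k=5,6$ we choose $J=[2.7,3]$, so that $D(X\Vert\Gamma_a)\le6.7+3k\varepsilon+\ln\eta$.

Let $k=6$. Then $\E[H_6(U)]=(H_7(3)-H_7(2.7))/2.1<-100$, and $z^3-3z>10$ on $J$. Hence
\[
\tfrac12m_6(X)^2\ge\eta\,\frac{(100+400\varepsilon)^2}{1440}\ge\eta\,(6.9+55\varepsilon)>6.7+18\varepsilon+\ln\eta .
\]

Let $k=5$ and $a\le3$. Then $4<n\le7$ and $\eta>6$. On $J$ we have $H_5\le H_5(3)=18$, so $p_5\le18-47-11=-40$. Hence $\frac12m_5(X)^2\ge20\eta/3$, whereas $D(X\Vert\Gamma_a)\le14.2+\ln\eta<4\eta$.

Finally let $k=4$ and $a\le5$, so that $3<n\le8$, and choose $J=[1.5,2]$. Then $\E[H_4(U)]=-5.7375$, and \eqref{eq:cost} gives
\[
\tfrac12m_4(X)^2-D(X\Vert\Gamma_a)\ge\frac\eta{48}(5.7375+14\varepsilon+6\varepsilon^2)^2-7\varepsilon-\ln\eta-3.19 .
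\]
In the region $\varepsilon\ge8^{-1/2}$, $\eta\ge256/105$ the right side increases in each variable, and at the corner it exceeds $0.08$.
\end{IEEEproof}

\subsection{Degrees at least 7}

For the remaining degrees we place $X$ near the last local minimum of $\ell_k$, and we measure the depth of this minimum by Gauss quadrature.

\begin{prop}\label{prop:large}
For all $k\ge7$ and all $a>0$ we have $c_k(a)\le19k^2e^{-k}<1$.
\end{prop}

\begin{IEEEproof}
Let $y=\ell_k$ and $N=k-1$, and let $g$ be the orthonormal polynomial of degree $N$ for $\Gamma_b$. Then
\begin{equation}\label{eq:ode}
y'=\sqrt{k/a}\;g,\qquad (xwy')'=-kwy .
\end{equation}
Let $\xi$ be the largest zero of $g$, and put
\[
B=-y(\xi),\qquad T=\xi-b-b\ln\frac\xi b,\qquad A=\frac\xi a\,e^T .
\]

\emph{1) Location of the minimum.} The number $\xi$ is the largest eigenvalue of the Jacobi matrix with diagonal entries $b+2j$, $0\le j<N$, and off-diagonal entries $\sqrt{j(b+j-1)}\ge\sqrt{jb}$, $1\le j<N$. Let $h$ be the largest eigenvalue of the Jacobi matrix of the same size with zero diagonal and off-diagonal entries $\sqrt j$, and let $v$ be a nonnegative unit eigenvector for $h$. By the Cauchy--Schwarz inequality, $h=2\sum\sqrt j\,v_jv_{j-1}\le2(\sum jv_j^2)^{1/2}$. Using $v$ as a test vector for the first matrix, we get
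\begin{equation}\label{eq:xi}
\xi\ge b+h\sqrt b+h^2/2 .
\end{equation}
The last $4\times4$ block of the second matrix has characteristic polynomial $x^4-(3N-6)x^2+(N-1)(N-3)$. At $x^2=2N-2$ it equals $(N-1)(5-N)<0$. Hence $h^2\ge2k-4$. As in the Gamma tail bound of Laurent and Massart \cite{LM}, \eqref{eq:xi} and the inequality $\ln(1+u+u^2/2)\le u$ with $u=h/\sqrt b$ now give
\begin{equation}\label{eq:T}
T\ge h^2/2\ge k-2 .
\end{equation}

\emph{2) Depth of the minimum.} In the $N$-point Gauss quadrature for $\Gamma_b$ the node $\xi$ has weight $\lambda=1/(\xi g'(\xi)^2)$ \cite[(15.3.5)]{Sz}. By \eqref{eq:ode}, $kB=\xi y''(\xi)=\xi\sqrt{k/a}\,g'(\xi)>0$, so $B^2=\xi/(ak\lambda)$. The even derivatives of $e^{\theta x}$ are positive, so this function lies above its Hermite interpolation polynomial of degree at most $2N-1$ at the nodes. The quadrature is exact for that polynomial and has positive weights. Therefore $\lambda e^{\theta\xi}\le(1-\theta)^{-b}$ for $0<\theta<1$. The choice $\theta=1-b/\xi$ gives $\lambda\le e^{-T}$, and so
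\[
B^2\ge A/k .
\]

\emph{3) The moment.} Let $X$ be uniform on $J=[\xi-\delta,\xi]$, where $\delta=\frac12\sqrt{\xi/k}$. By \eqref{eq:xi}, $\xi\ge k$ and $\sqrt\xi\ge\sqrt b+1$. Hence $\delta\le\xi/14$ and $\xi-\delta\ge\xi-\sqrt\xi\ge b$. In particular $w$ decreases on $J$. Sonin's function $ky^2+xy'^2$ has derivative $(2x-2a+1)y'^2\ge0$ on $J$, so $|y|\le B$ there. For $x\in J$, \eqref{eq:ode} gives
\[
-xw(x)y'(x)=-k\int_x^\xi w(u)y(u)\,du\le kB\,w(x)(\xi-x).
\]
Thus $y(x)\le-B+kB(\xi-x)^2/(2(\xi-\delta))$, and
\[
m_k(X)\ge B\Big(1-\frac{\xi}{24(\xi-\delta)}\Big)\ge0.95\,B,\qquad m_k(X)^2\ge0.9\,\frac Ak .
\]

\emph{4) The divergence.} Since $b>1$, Stirling's bound gives
\[
w(\xi)=\frac1{A\xi}\cdot\frac{b^be^{-b}}{\Gamma(b)}\ge\frac{\sqrt b}{3A\xi}.
\]
Write $A=e^{k-2}\rho$. By \eqref{eq:T}, $\rho\ge\xi/b>1$. Hence
\[
D(X\Vert\Gamma_a)\le-\ln\big(\delta\,w(\xi)\big)\le\ln\big(6A\sqrt{k\xi/b}\,\big)\le k-2+\ln(6\sqrt k)+\frac32\ln\rho\le\frac87k\rho ,
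\]
where we used $\ln(6\sqrt k)-2\le k/7$ for $k\ge7$. Consequently
\[
c_k(a)\le\frac{2D(X\Vert\Gamma_a)}{m_k(X)^2}\le\frac{16e^2}{6.3}\,k^2e^{-k}\le19k^2e^{-k}.
\]
The last expression is below $0.85$ at $k=7$ and decreases in $k$.
\end{IEEEproof}

For $k=1$ we have $\ln M_1(t)=t\sqrt a-a\ln(1+t/\sqrt a)\le t^2/2$ for every $a$. Together with Theorems~\ref{thm:main}, \ref{thm:three} and \ref{thm:four} and Propositions~\ref{prop:small} and \ref{prop:large}, this proves our last result.

\begin{thm}\label{thm:degrees}
Let $k\ge1$. There is a shape $a>0$ for which \eqref{eq:Ik} holds if and only if $k\le4$.
\end{thm}

\end{document}
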